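# Sharp bounds for inertial projective splitting near the boundary of its parameter region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial relative-error projective splitting method of Machado passes the output of its first proximal subproblem to the second with a weight $\alpha$. Its analysis requires a positive margin $\nu$, which couples $\alpha$ with the stepsizes and the error tolerance. We determine how the complexity constants depend on $\nu$ as $\nu\to0$, when the linear operator has norm at most one and all parameters except the second stepsize are fixed. For one positive value of $\alpha$ the bounds do not deteriorate at all. Otherwise there are two regimes. For $\alpha>0$ and arbitrary maximal monotone operators, the known pointwise bound $\mathcal O(1/(\nu\sqrt k))$ is attained for every $k\ge\nu^{-2}$ by linear problems in $\mathbb R^4$. If $\alpha<0$, or if one operator is a subdifferential, the bound improves to $\mathcal O(1/\sqrt{\nu k})$, and this power of $\nu$ is optimal among bounds valid for all $k$. In the second regime, bounded nonnegative margins with divergent sum suffice for weak convergence, and a small floor on the step length even permits slightly negative margins. In the first regime, no step length rule ensures convergence at a nonpositive margin.

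**Keywords.** splitting algorithms; inertial algorithms; relative error; complexity; lower bounds.

**AMS Classification:** 47H05, 90C25, 90C60.

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, let $A:\mathcal Y\rightrightarrows\mathcal Y$ and $B:\mathcal X\rightrightarrows\mathcal X$ be *maximal monotone*, and let $G:\mathcal X\to\mathcal Y$ be linear and bounded. We consider the *monotone inclusion*

$$0\in G^*A(Gz)+B(z).\tag{1}$$

When $B$ is a normal cone, (1) is a variational inequality. When $A=\partial f$ and $B=\partial g$ for proper lower-semicontinuous convex functions, it is, under a constraint qualification, the optimality condition of

$$\min_{z\in\mathcal X}\ f(Gz)+g(z).\tag{2}$$

*Projective splitting* methods, introduced by Eckstein and Svaiter [8, 9], solve one proximal subproblem for each operator and then project onto a halfspace containing the primal-dual solutions. Their complexity was studied in [11, 13], and a parallel inertial version was given in [2]. Machado [14] combined inertia, relaxation and the relative-error criterion of [17] with *sequential* processing, in which the second subproblem uses the output of the first with a weight $\alpha_k$. Her results assume

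$$\inf_k\Big\{\kappa^2\frac{\mu_k}{\lambda_k}-\Big(\frac{\alpha_k\|G\|}{2}\Big)^2\Big\}>0,\qquad \kappa:=\frac{1-\sigma^2}{1+\sqrt{1-(1-\sigma^2)^2}},\tag{3}$$

where $\lambda_k,\mu_k$ are the stepsizes and $\sigma\in[0,1)$ is the error tolerance. For $\sigma=0$ and $G=I$ this condition goes back to [8], where the Douglas-Rachford method appears as an excluded boundary case.

We ask how far (3), and the bounds that depend on it, can be improved. We take $\|G\|\le1$, fix $\lambda_k\equiv\lambda$, $\alpha_k\equiv\alpha\ne0$ and the inertial and relaxation parameters, and write

$$t:=\frac{\alpha}{2\kappa},\qquad \mu_k=\lambda(t^2+\nu_k).\tag{4}$$

We call $\nu_k$ the *margin*. For $\|G\|=1$, condition (3) says that $\nu:=\inf_k\nu_k>0$. Let $d_0$ be the initial distance to the primal-dual solution set. Theorems 6 and 7 of [14] bound the best residual by $\mathcal O(d_0/(\nu\sqrt k))$, the ergodic residual by $\mathcal O(d_0/(\nu k))$, and the ergodic enlargement parameter by $\mathcal O(d_0^2/(\nu^3k))$.

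For constant margins $\nu\to0$, we find the order of the best constants in front of $d_0/\sqrt k$, $d_0/k$ and $d_0^2/k$. Here "best" refers to bounds valid for all $k$, all problems in the class and all admissible errors. For $t\ne1$ we also find the exponents $\vartheta>0$ for which the margins $\nu_k=(k+k_0)^{-\vartheta}$ guarantee convergence for all $k_0\ge1$.

| Setting | Pointwise constant | Both ergodic constants | Convergence |
|---|---|---|---|
| $t>0$, $t\ne1$, arbitrary $A,B$ | $\nu^{-1}$ | $\nu^{-1}$ | $\vartheta\le1/2$ (finite dimension) |
| $t<0$; or $t\neq1$ and $A$ or $B$ a subdifferential | $\nu^{-1/2}$ | $\nu^{-1}$ | $\vartheta\le1$ (weak convergence) |
| $t=1$ | bounded | bounded | not studied |

Thus the method is sensitive to the sign of $\alpha$, although (3) is not. In the first row the pointwise bound of [14] is sharp in $\nu$ and $k$ simultaneously, and no step length rule works at a nonpositive margin. The second row covers (2) and variational inequalities. There a small floor on the step length removes $\nu$ from all the bounds and allows (3) to be violated. Our examples use exact resolvents when $\sigma=0$ and particular admissible errors when $\sigma>0$.

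Earlier lower bounds for splitting methods, such as [6, 7], concern the dependence on $k$. We borrow their use of slow rotations. We know of no earlier matching bounds for the blow-up of the constants as the margin vanishes. Our main example couples two modes through an adaptive step, in the spirit of Akaike's analysis of steepest descent [1]. The improved upper bound uses the frequency-domain inequalities of Zames and Falb [18], familiar in optimization from [12], on a time axis defined by the accumulated step lengths.

Section 2 contains preliminary results and states the method. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2 Mathematical preliminaries

### 2.1 Notation and basic results

For a maximal monotone operator $T$ and $\varepsilon\ge0$, the *$\varepsilon$-enlargement* [5] is defined as follows: $v\in T^\varepsilon(x)$ if $\langle x-x',v-v'\rangle\ge-\varepsilon$ whenever $v'\in T(x')$. We give $\mathcal X\times\mathcal Y$ the product inner product. The *extended solution set* of (1) is

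$$S_e:=\{(z,w): -G^*w\in B(z),\ w\in A(Gz)\}.$$

We need two standard facts.

**Proposition 1.**

(i) *If $v\in T^\varepsilon(x)$, there is $(x^\circ,v^\circ)$ in the graph of $T$ with $\|x-x^\circ\|=\|v-v^\circ\|\le\sqrt\varepsilon$.*

(ii) *Let $b^k\in B^{\varepsilon_k}(x^k)$ and $a^k\in A^{\varepsilon_k}(y^k)$, where $\varepsilon_k\to0$, $(b^k+G^*a^k,\,y^k-Gx^k)\to0$ and $(x^k,a^k)\rightharpoonup p$. Then $p\in S_e$.*

*Proof.* For (i), Minty's theorem [15] gives a graph point with $x^\circ+v^\circ=x+v$. Then $-\|x-x^\circ\|^2=\langle x-x^\circ,v-v^\circ\rangle\ge-\varepsilon$.

For (ii), the operator $T(z,w)=(B(z)+G^*w)\times(A^{-1}(w)-Gz)$ is maximal monotone and has zero set $S_e$ [4]. We have $(b^k+G^*a^k,y^k-Gx^k)\in T^{2\varepsilon_k}(x^k,a^k)$. Passing to the limit in the defining inequality and using maximality gives $0\in T(p)$. □

The next lemma controls the effect of inertia in our examples.

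**Lemma 1.** *Let $\eta\in[0,1)$, $0\le\rho\le(1-\eta)^2/4$ and $\rho':=2\rho/(1-\eta)$. Consider complex numbers satisfying*

$$\pi_{-1}=\pi_0,\qquad\bar\pi_j=\pi_j+\eta(\pi_j-\pi_{j-1}),\qquad\pi_{j+1}=m_j\bar\pi_j,$$

*where $|m_j|\ge1-\rho$ for $j<k$. Then:*

(i) *$|\bar\pi_k|\ge(1-\rho')|\pi_k|\ge(1-\rho')^{k+1}|\pi_0|$. If $\pi_0$ and the $m_j$ are positive, so are $\pi_k$ and $\bar\pi_k$.*

(ii) *If also $|m_j|\ge1$ for every $j<k$ with $|\bar\pi_j|\le|\pi_0|$, then $|\bar\pi_k|\ge|\pi_0|/8$.*

*Proof.* Since $\rho'\le(1-\eta)/2$, we have $\eta/(1-\rho')\le(1+\eta)/2$. If $|\pi_j|\ge(1-\rho')|\pi_{j-1}|$, then

$$|\bar\pi_j|\ge(1+\eta)|\pi_j|-\eta|\pi_{j-1}|\ge\big(1-\tfrac{1+\eta}2\rho'\big)|\pi_j|.$$

Hence $|\pi_{j+1}|\ge(1-\rho-\frac{1+\eta}2\rho')|\pi_j|=(1-\rho')|\pi_j|$. This proves (i) by induction. In the positive case the same induction works without absolute values.

For (ii), put $f_j:=|\pi_j|-\eta|\pi_{j-1}|$. If $|m_j|\ge1$, the first inequality above gives $f_{j+1}\ge f_j$. Otherwise $|\bar\pi_j|>|\pi_0|$, so $|\pi_{j+1}|\ge|\pi_0|/2$ and $f_{j+1}\ge\frac{1-\eta}2|\pi_{j+1}|$. Thus $f_j\ge\frac{1-\eta}4|\pi_0|$ for all $j\le k$. By induction $|\pi_k|\ge|\pi_0|/4$, and (i) concludes the proof. □

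### 2.2 The inertial projective splitting method

We state the method with an additional floor $\delta\ge0$ on the step length.

**Algorithm 1.** Start with $p^0=p^{-1}\in\mathcal X\times\mathcal Y$. For $k=0,1,\dots$

1. Set $\bar p^k=(\bar z^k,\bar w^k):=p^k+\eta(p^k-p^{k-1})$.
2. Find $b^k\in B^{\varepsilon^x_k}(x^k)$ such that $u^k:=\bar z^k-x^k$ and $s^k:=\lambda(b^k+G^*\bar w^k)$ satisfy
$$\|s^k-u^k\|^2+2\lambda\varepsilon_k^x\le\sigma^2(\|u^k\|^2+\|s^k\|^2).$$
3. Find $a^k\in A^{\varepsilon^y_k}(y^k)$ such that $u'^k:=G\bar z^k-y^k$ and $s'^k:=\alpha Gu^k+\mu_k(a^k-\bar w^k)$ satisfy
$$\|s'^k-u'^k\|^2+2\mu_k\varepsilon_k^y\le\sigma^2(\|u'^k\|^2+\|s'^k\|^2).$$
4. Set $q^k:=(x^k,a^k)$, $v^k:=(b^k+G^*a^k,\ y^k-Gx^k)$, $\varepsilon_k:=\varepsilon_k^x+\varepsilon_k^y$ and $\phi_k:=\langle\bar p^k-q^k,v^k\rangle-\varepsilon_k$. If $v^k=0$, stop.
5. Set $\gamma_k:=\max\{\phi_k/\|v^k\|^2,\delta\}$ and $p^{k+1}:=\bar p^k-\beta\gamma_kv^k$.

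**Remark 1.**

(i) If $\nu_k\ge0$, then $\phi_k\ge0$ by (8) below. In that case Algorithm 1 with $\delta=0$ is Algorithm 2 of [14] with constant $\lambda,\alpha,\eta,\beta$. As in [14], we consider runs that do not stop, and we measure accuracy by $\|v^k\|$ and $\varepsilon_k$.

(ii) For $p=(z,w)$ we have
$$\varphi_k(p):=\langle p-q^k,v^k\rangle-\varepsilon_k=\langle z-x^k,b^k+G^*w\rangle+\langle Gz-y^k,a^k-w\rangle-\varepsilon_k.\tag{5}$$
Hence $\varphi_k\le0$ on $S_e$, and $\langle q^k,v^k\rangle=\langle x^k,b^k\rangle+\langle y^k,a^k\rangle$.

(iii) A point $(z^*,w^*)\in S_e$ can be moved to the origin by passing to $B(\cdot+z^*)+G^*w^*$ and $A(\cdot+Gz^*)-w^*$. This translates the run and preserves subdifferentials.

Throughout, $\lambda>0$, $\alpha\ne0$, $\sigma,\eta\in[0,1)$ and $\beta$ are fixed, with

$$0<\beta<\frac{2(1-\eta)^2}{2\eta^2-\eta+1}.\tag{6}$$

This is the inertia-relaxation condition of [2, 3, 14]. We use (4) and put $\theta:=\kappa/\lambda$. The positive constants $c,C,\delta_0,\nu_*$, and those implied by $\mathcal O$ and $\asymp$, depend **only** on $\lambda,\alpha,\sigma,\eta,\beta$. The values of $c$ and $C$ may change between occurrences.

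The second row of the table corresponds to the hypothesis

**(H)** either $t<0$, or $t\ne1$ and at least one of $A,B$ is the subdifferential of a proper lower-semicontinuous convex function.

## 3 Upper bounds

In this section we assume:

(B1) $S_e\neq\emptyset$ and $\|G\|\le1$;

(B2) $0\le\delta\le\delta_0$, and $\delta=0$ unless (H) holds;

(B3) $-\delta\le\nu_k\le1$ for all $k$.

The constant $\delta_0\le\min\{1,t^2/2\}$ is chosen small enough in the proofs of Lemma 2 and Proposition 2. We write $d_0:=d(p^0,S_e)$.

The first lemma shows that when a step is short, the iteration is nearly determined by the single vector $u^k$.

**Lemma 2.** *For each $k$ there is $h_k\ge0$ with $\varepsilon_k\le h_k^2\le C\gamma_k\|v^k\|^2$ such that, omitting the index $k$:*

(i) *$x=\bar z-u$, and the following hold up to errors of norm $\mathcal O(h)$:*
$$b=\theta u-G^*\bar w,\quad y=G(\bar z-tu),\quad a=\bar w-\tfrac\theta tGu,\quad G^*Gu=u,\quad v=(1-t)\big(-\tfrac\theta tu,\ Gu\big);$$

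(ii) *$\phi\ge(\gamma-C\delta)\|v\|^2$;*

(iii) *if $t\ne1$, then $\gamma\le C$ and $h+\|\bar p-q\|\le C\|v\|$;*

(iv) *if $\delta=0$, then $\gamma\ge c\nu$, and if $t=1$, then $\gamma\ge c$;*

(v) *$\|q-p^*\|\le C\|\bar p-p^*\|$ for every $p^*\in S_e$.*

*Proof.* Put $r:=s-\kappa u$ and $r':=s'-\kappa u'$. Since $1-\sigma^2=2\kappa/(1+\kappa^2)$, the criterion in step 2 is equivalent to each of the inequalities

$$\langle u,s\rangle-\lambda\varepsilon^x\ge\frac{\kappa}{1+\kappa^2}(\|u\|^2+\|s\|^2),\qquad(1-\kappa^2)\big(\langle u,r\rangle-\lambda\varepsilon^x\big)\ge\kappa\|r\|^2+2\kappa^2\lambda\varepsilon^x.\tag{7}$$

Thus $\langle u,r\rangle-\lambda\varepsilon^x\ge c(\|r\|^2+\varepsilon^x)$. This includes $\kappa=1$, where $r=0$ and $\varepsilon^x=0$. Step 3 gives the analogous inequalities. By (4) and (5),

$$\phi=\frac{\langle u,r\rangle-\lambda\varepsilon^x}{\lambda}+\frac{\langle u',r'\rangle-\mu\varepsilon^y}{\mu}+\frac\kappa\mu\Big(\|u'-tGu\|^2+t^2(\|u\|^2-\|Gu\|^2)+\nu\|u\|^2\Big).$$

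Define

$$h^2:=\|r\|^2+\|r'\|^2+\varepsilon+\|u'-tGu\|^2+(\|u\|^2-\|Gu\|^2)+|\nu|\|u\|^2.$$

Since $\mu\asymp1$ and $\nu\ge|\nu|-2\delta$, we obtain

$$\phi\ge ch^2-C\delta\|u\|^2.\tag{8}$$

Item (i) follows from the identities

$$b+G^*\bar w=\theta u+\frac r\lambda,\qquad a-\bar w=-\frac{\theta t}{t^2+\nu}Gu+\frac{r'+\kappa(u'-tGu)}{\mu}$$

and the inequality $\|u-G^*Gu\|^2\le\|u\|^2-\|Gu\|^2$.

Let $t\ne1$. By (i), $\|u\|+\|\bar p-q\|\le C(\|v\|+h)$. Since $\phi\le\|\bar p-q\|\|v\|$, (8) gives

$$ch^2\le C(\|v\|+h)\|v\|+C\delta(\|v\|^2+h^2).$$

For small $\delta_0$ this implies $h\le C\|v\|$, and (iii) follows. Now (8) gives $\phi\ge ch^2-C\delta\|v\|^2$. This also holds for $t=1$, where $\delta=0$. It yields (ii) and $h^2\le C\gamma\|v\|^2$.

If $\delta=0$, then $\nu\|v\|^2\le C\nu(\|u\|^2+h^2)\le Ch^2$. If $t=1$, then $\|v\|\le Ch$ by (i). This proves (iv).

For (v), take $p^*=0$. The inequality $\langle x,b\rangle\ge-\varepsilon^x$ reads

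$$\langle u,s\rangle-\lambda\varepsilon^x\le\langle\bar z,s\rangle+\lambda\langle u-\bar z,G^*\bar w\rangle.$$

With (7), it gives $\|u\|+\|s\|\le C\|\bar p\|$. The same argument with $y=G\bar z-u'$ and $\mu a=s'-\alpha Gu+\mu\bar w$ gives $\|u'\|+\|s'\|\le C\|\bar p\|$. Hence $\|q\|\le C\|\bar p\|$. □

We remove the inertia by a change of variables used for heavy-ball methods [10]. Define

$$\Delta_k:=p^k-p^{k-1},\qquad P_k:=p^k+\frac\eta{1-\eta}\Delta_k,\qquad\tau_k:=\frac{\beta\gamma_k}{1-\eta},$$

$$\Gamma_k:=\sum_{j<k}\tau_j,\qquad V_k:=\sum_{j<k}\tau_j\|v^j\|^2,\qquad Q_k:=\sum_{j<k}\tau_j^2\|v^j\|^2.$$

Then $P_0=p^0$ and

$$P_{k+1}=P_k-\tau_kv^k,\qquad P_k-\bar p^k=\frac{\eta^2}{1-\eta}\Delta_k,\qquad\Delta_{k+1}=\eta\Delta_k-(1-\eta)\tau_kv^k.\tag{9}$$

**Lemma 3.** *We have $\sum_{j\le k}\|\Delta_j\|^2\le Q_k$. For every $p\in\mathcal X\times\mathcal Y$,*

$$\|P_{j+1}-p\|^2-\|P_j-p\|^2=-2\tau_j\langle v^j,\bar p^j-p\rangle+e_j,\qquad\sum_{j<k}|e_j|\le\frac{2\eta^2-\eta+1}{1-\eta}Q_k,\tag{10}$$

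*and*

$$\|P_k-p\|^2+cQ_k\le\|p^0-p\|^2+2\sum_{j<k}\tau_j\varphi_j(p)+C\delta V_k.\tag{11}$$

*Proof.* By (9) and convexity, $\|\Delta_{j+1}\|^2\le\eta\|\Delta_j\|^2+(1-\eta)\tau_j^2\|v^j\|^2$. Summing gives the first claim. Expanding the square gives the identity in (10) with

$$e_j=\tau_j^2\|v^j\|^2-\frac{2\eta^2}{1-\eta}\tau_j\langle v^j,\Delta_j\rangle,$$

and the bound on $\sum|e_j|$ follows from the Cauchy-Schwarz inequality. Finally, Lemma 2(ii) gives

$$\langle v^j,\bar p^j-p\rangle=\phi_j-\varphi_j(p)\ge\Big(\frac{1-\eta}\beta\tau_j-C\delta\Big)\|v^j\|^2-\varphi_j(p).$$

Summing (10) and using (6) proves (11). □

For $\delta=0$, Lemma 3 bounds $Q_k$, as in the usual analysis of projection methods. Under (H) we can bound $V_k$, which contains one power of the step length less.

**Proposition 2.** *If (H) holds, then $V_k\le Cd_0^2$ for all $k$.*

*Proof.* Move the projection of $p^0$ onto $S_e$ to the origin. Fix $k$ and put $D^2:=d_0^2+\delta V_k$. By (11),

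$$\max_{j\le k}\|P_j\|^2+Q_k\le CD^2.\tag{12}$$

*Step 1: interpolation.* By Proposition 1(i), we can move $(x^j,b^j)$ and $(y^j,a^j)$ by $\mathcal O(h_j)$ into the graphs of $B$ and $A$. Let $(X,\mathsf B)$ and $(Y,\mathsf A)$ be the step functions on $\mathbb R$ that equal these graph points on $[\Gamma_j,\Gamma_{j+1})$, $j<k$, and vanish elsewhere. Their values lie in the graphs everywhere, because $0\in B(0)$ and $0\in A(0)$. Define $U$ from the vectors $u^j$ in the same way.

Let $P=(Z,W)$ be the continuous piecewise linear function with $P(\Gamma_j)=P_j$ for $j\le k$, which is linear on $[-1,0]$ and $[\Gamma_k,\Gamma_k+1]$ and vanishes outside $(-1,\Gamma_k+1)$.

Write $F\approx F'$ when $\|F-F'\|_{L^2(\mathbb R)}\le CD$. On $(\Gamma_j,\Gamma_{j+1})$ we have $\dot P=-v^j$ and $\|P-\bar p^j\|\le\tau_j\|v^j\|+C\|\Delta_j\|$. Also $\tau_j\le C$ and $\sum_{j<k}\tau_jh_j^2\le CQ_k$. On the two outer unit intervals, $\|P\|+\|\dot P\|\le CD$. Therefore Lemma 2(i), Lemma 3 and (12) give

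$$\begin{gathered}X\approx Z-U,\qquad\mathsf B\approx\theta U-G^*W,\qquad Y\approx G(Z-tU),\qquad\mathsf A\approx W-\tfrac\theta tGU,\\ \dot Z\approx\tfrac{(1-t)\theta}tU,\qquad\dot W\approx-(1-t)GU,\qquad G^*GU\approx U.\end{gathered}\tag{13}$$

*Step 2: Fourier transform.* Complexify the spaces, with inner products linear in the first argument. Let $\widetilde F(\omega):=(2\pi)^{-1/2}\int e^{-i\omega\xi}F(\xi)\,d\xi$. By (13) and Plancherel's theorem,

$$\begin{aligned}\omega\widetilde X&=-\big(\omega+i\tfrac{(1-t)\theta}t\big)\widetilde U,&\omega\widetilde{\mathsf B}&=\big(\theta\omega-i(1-t)\big)\widetilde U,\\ \omega\widetilde Y&=-\big(t\omega+i\tfrac{(1-t)\theta}t\big)G\widetilde U,&\omega\widetilde{\mathsf A}&=-\big(\tfrac\theta t\omega-i(1-t)\big)G\widetilde U,\end{aligned}$$

each up to $(1+|\omega|)$ times a function of $L^2$ norm at most $CD$. Put

$$\Omega:=\frac{(1-t)^2}t,\qquad E:=D(\|U\|_{L^2}+D).$$

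Taking inner products and using $G^*GU\approx U$, we find

$$\begin{aligned}\omega^2\langle\widetilde X,\widetilde{\mathsf B}\rangle&=\big(\theta(\Omega-\omega^2)+ic_B\omega\big)\|\widetilde U\|^2+(1+\omega^2)e_B,\\ \omega^2\langle\widetilde Y,\widetilde{\mathsf A}\rangle&=\big(-\theta(\Omega-\omega^2)+ic_A\omega\big)\|\widetilde U\|^2+(1+\omega^2)e_A.\end{aligned}\tag{14}$$

Here $\|e_A\|_{L^1}+\|e_B\|_{L^1}\le CE$, and

$$c_B=-(1-t)(1+\theta^2/t),\qquad c_A=(1-t)(t+\theta^2/t^2).$$

*Step 3: monotonicity.* Let $R(l):=\int\langle X(\xi)-X(\xi+l),\mathsf B(\xi)\rangle\,d\xi$. For $n=1,2$ define

$$I_n^B:=\int\frac{\omega^2\operatorname{Re}\langle\widetilde X,\widetilde{\mathsf B}\rangle}{1+n^2\omega^2}\,d\omega,\qquad J_n^B:=\int\frac{\omega\operatorname{Im}\langle\widetilde X,\widetilde{\mathsf B}\rangle}{1+n^2\omega^2}\,d\omega,$$

and define $I_n^A,J_n^A$ likewise. Since $R(l)=\operatorname{Re}\int(1-e^{i\omega l})\langle\widetilde X,\widetilde{\mathsf B}\rangle\,d\omega$, we have

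$$\int_0^\infty e^{-l}R(\pm nl)\,dl=n^2I_n^B\pm nJ_n^B.\tag{15}$$

Monotonicity gives

$$R(l)+R(-l)=\int\langle X(\xi)-X(\xi+l),\mathsf B(\xi)-\mathsf B(\xi+l)\rangle\,d\xi\ge0.$$

Hence $I_n^B\ge0$, and similarly $I_n^A\ge0$. On the other hand, (14) shows that $I_n^B=\theta F_n+\mathcal O(E)$ and $I_n^A=-\theta F_n+\mathcal O(E)$, where

$$F_n:=\int\frac{\Omega-\omega^2}{1+n^2\omega^2}\|\widetilde U\|^2d\omega.$$

Consequently,

$$|F_n|+I_n^A+I_n^B\le CE,\qquad n=1,2.\tag{16}$$

If $t<0$, then $\Omega<0$ and $-F_1\ge\min\{1,|\Omega|\}\|U\|_{L^2}^2$. Thus $\|U\|_{L^2}^2\le CE$.

*Step 4: subdifferentials.* Let $t>0$, so that $c_A,c_B\ne0$. Suppose that $B=\partial g$, normalized by $g(0)=0$. The case $A=\partial f$ is identical. The integrand of $R(l)$ is at least $g(X(\xi))-g(X(\xi+l))$. This difference has integral zero, because $g\circ X$ is a finite step function with compact support. Thus $R\ge0$, and (15) and (16) give $|J_n^B|\le nI_n^B\le CE$. By (14),

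$$J_1^B-J_2^B=3c_BF_0+\mathcal O(E),\qquad F_0:=\int\frac{\omega^2\|\widetilde U\|^2}{(1+\omega^2)(1+4\omega^2)}\,d\omega.$$

Hence $F_0\le CE$. Since $\Omega\ne0$, the polynomials $\xi$, $(\Omega-\xi)(1+4\xi)$ and $(\Omega-\xi)(1+\xi)$ form a basis of the polynomials of degree at most two. Expanding $(1+\xi)(1+4\xi)$ in this basis expresses $\|U\|_{L^2}^2$ as a fixed linear combination of $F_0,F_1,F_2$. Again $\|U\|_{L^2}^2\le CE$.

*Step 5: conclusion.* In both cases $\|U\|_{L^2}\le CD$. By (13),

$$V_k\le\|\dot P\|_{L^2}^2\le C(d_0^2+\delta V_k).$$

The constant does not depend on $\delta$, so we may require $C\delta_0\le1/2$. □

By (B2), either $\delta=0$ or Proposition 2 applies. Let $p^*$ be the projection of $p^0$ onto $S_e$. In both cases Lemma 3 and Lemma 2(v) give

$$\delta V_k+Q_k+\|P_k-p^*\|^2+\|\bar p^k-p^*\|^2+\|q^k-p^*\|^2\le Cd_0^2.\tag{17}$$

### 3.1 Convergence analysis

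**Theorem 1.** *Assume (B1)–(B3).*

(i) *Suppose (H) holds. If $\delta>0$, or if $\delta=0$ and $\sum_k\nu_k=\infty$, then $\{p^k\}$ converges weakly to a point of $S_e$.*

(ii) *Suppose $\delta=0$, $t\ne1$, and $\mathcal X,\mathcal Y$ are finite-dimensional. If $\sum_k\nu_k^2=\infty$, then $\{p^k\}$ converges to a point of $S_e$.*

*Proof.* By (17) and Lemma 3, $\Delta_k\to0$. Hence the differences between $p^k$, $\bar p^k$ and $P_k$ tend to zero. For $p\in S_e$, the increment in (10) is at most $|e_j|+C\delta\tau_j\|v^j\|^2$, which is summable. Therefore $\|P_k-p\|$ converges.

In case (i), Lemma 2 gives $\Gamma_k\to\infty$ and $\tau_k\le C$. For each $k$ choose $k'>k$ with $1\le\Gamma_{k'}-\Gamma_k\le C$. There is $j=j(k)\in[k,k')$ with $\|v^j\|^2\le V_{k'}-V_k$. By the Cauchy-Schwarz inequality, $\|P_j-P_k\|^2\le C(V_{k'}-V_k)$. Both bounds tend to zero by Proposition 2. Lemma 2(iii) then gives $\varepsilon_{j(k)}\to0$ and $q^{j(k)}-P_k\to0$. By Proposition 1(ii), all weak cluster points of $\{P_k\}$ lie in $S_e$. Together with the convergence of the distances, this gives weak convergence by Opial's lemma [16].

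In case (ii), (17) and Lemma 2(iv) give $\sum_k\nu_k^2\|v^k\|^2<\infty$. Thus $v^k\to0$ along a subsequence. By Lemma 2(iii) and Proposition 1(ii), $\{P_k\}$ has a cluster point $p\in S_e$. The limit of $\|P_k-p\|$ is therefore zero. □

### 3.2 Complexity analysis

The ergodic sequences of [14] are, up to a shift of index,

$$(\hat q^k,\hat v^k):=\frac1{\Gamma_k}\sum_{j<k}\tau_j(q^j,v^j),\qquad\hat\varepsilon_k:=\frac1{\Gamma_k}\sum_{j<k}\tau_j\big(\varepsilon_j+\langle q^j-\hat q^k,v^j\rangle\big).$$

Here $\hat\varepsilon_k$ is the sum of the two enlargement parameters in [14, (49)].

**Theorem 2.** *Assume (B1)–(B3), and define*

$$\varpi:=\begin{cases}1&\text{if }t=1,\\ \delta&\text{if }\delta>0,\\ \inf_k\nu_k&\text{otherwise.}\end{cases}$$

*If $\varpi>0$, then for all $k\ge1$*

$$\min_{j<k}\big(\|v^j\|^2+\varepsilon_j\big)\le\frac{Cd_0^2}{\varpi^2k},\qquad\|\hat v^k\|\le\frac{Cd_0}{\varpi k},\qquad\hat\varepsilon_k\le\frac{Cd_0^2}{\varpi k}.\tag{18}$$

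*If in addition (H) holds, then*

$$\min_{j<k}\big(\|v^j\|^2+\varepsilon_j\big)\le\frac{Cd_0^2}{\varpi k}.\tag{19}$$

*Proof.* By Lemma 2 and step 5, $\tau_j\ge c\varpi$. Since $\varpi\le1$ and $\varepsilon_j\le C\tau_j\|v^j\|^2$,

$$\|v^j\|^2+\varepsilon_j\le\frac C\varpi\tau_j\|v^j\|^2\le\frac C{\varpi^2}\tau_j^2\|v^j\|^2.$$

The two pointwise bounds follow from (17) and Proposition 2. Next, $\Gamma_k\hat v^k=P_0-P_k$ has norm at most $Cd_0$. Finally, (11) with $p=\hat q^k$ and (17) give

$$2\Gamma_k\hat\varepsilon_k=-2\sum_{j<k}\tau_j\varphi_j(\hat q^k)\le\|p^0-\hat q^k\|^2+C\delta V_k\le Cd_0^2.$$

It remains to use $\Gamma_k\ge c\varpi k$. □

**Remark 2.**

(i) For $\delta=0$ and $t\ne1$, the first two bounds in (18) have the order obtained in [14]. The third improves $\nu^{-3}$ to $\nu^{-1}$, and (19) improves $\nu^{-2}$ to $\nu^{-1}$.

(ii) Under (H), the choice $\delta=\delta_0$ gives bounds that are uniform over all margins in $[-\delta_0,1]$. We have not tried to compute the largest admissible $\delta_0$.

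(iii) For $\sigma=\eta=0$ and $G=I$, the point $(t,\nu)=(1,0)$ is the relaxed Douglas-Rachford method in the variable $z-\lambda w$. With errors, the exceptional weight moves from $\alpha=2$ to $\alpha=2\kappa$.

## 4 Lower bounds

All the examples have $G=I$ and solve the subproblems so that

$$s^k=\kappa u^k,\qquad s'^k=\kappa u'^k,\qquad\varepsilon_k=0.\tag{20}$$

By (7) this is admissible. For $\sigma=0$ it means exact solution. We identify $\mathbb C$ with $\mathbb R^2$, so that multiplication by an imaginary number is a skew, hence maximal monotone, operator. The constant $\nu_*$ is decreased whenever necessary.

### 4.1 Three scalar problems

Fix a margin $\nu$ and a real number $\chi$. At a point $(z,w)$, conditions (20) with $u=1$ and $u'=\chi$ read

$$x=z-1,\qquad b=\theta-w,\qquad y=z-\chi,\qquad a=w+\theta\,\frac{\chi-2t}{t^2+\nu}.\tag{21}$$

The resulting residual $\mathsf v$, value $\phi$ and projection step $\gamma$ do not depend on $(z,w)$:

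$$\mathsf v=(\mathsf v_1,\mathsf v_2)=\Big(\theta+\theta\frac{\chi-2t}{t^2+\nu},\ 1-\chi\Big),\qquad\phi=\theta\,\frac{(\chi-t)^2+\nu}{t^2+\nu},\qquad\gamma=\frac{\phi}{\|\mathsf v\|^2}.\tag{22}$$

We choose a scalar $\zeta$, set $(z,w)=\mathsf p:=\zeta\mathsf v$, and take operators whose graphs are linear subspaces containing $(x,b)$ and $(y,a)$. By (5),

$$\langle x,b\rangle+\langle y,a\rangle=(\operatorname{Re}\zeta-\gamma)\|\mathsf v\|^2.\tag{23}$$

Scalar multiples of (21) then solve the subproblems at the same multiples of $\mathsf p$. A run that starts on the real or complex line through $\mathsf p$ stays on it and satisfies

$$v^k=\bar p^k/\zeta,\qquad\phi_k=\gamma\|v^k\|^2,\qquad p^{k+1}=m_k\bar p^k,\quad m_k:=1-\beta\gamma_k/\zeta.\tag{24}$$

Let $t\ne1$ and $0\le\nu\le\nu_*$. We use three choices, each with $S_e=\{0\}$.

*The damped problem, in $\mathbb R$.* Take $\chi=t$, so that $\|\mathsf v\|\asymp1$ and $\gamma\asymp\nu$. If $t<1$, let $\zeta=\theta/\mathsf v_2$. Then $b=0$, and we take $B=0$. If $t>1$, let $\zeta=1/\mathsf v_1$. Then $x=0$, and we take for $B$ the normal cone of $\{0\}$. In both cases $\zeta>0$ and $\zeta\asymp1$, so $ya\asymp1$ by (23). Let $A$ be multiplication by $a/y>0$. This is an instance of (2) with $f$ quadratic.

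*The resonant problem, in $\mathbb C$, for $t>0$.* Take $\chi=t$ and choose $\zeta$ with

$$\operatorname{Re}\zeta=\gamma,\qquad|\zeta|^2=\frac{\theta-\gamma(\theta\mathsf v_1+\mathsf v_2)}{-\mathsf v_1\mathsf v_2}.$$

As $\nu\to0$, we have $\gamma\to0$ and the fraction tends to $t/(1-t)^2>0$. Hence such a $\zeta$ exists, is not real, and satisfies $|\zeta|\asymp1$. The second equation says that $\langle x,b\rangle=0$, and then $\langle y,a\rangle=0$ by (23). The numbers $x,y$ are not real, hence nonzero. Let $B$ and $A$ be multiplication by the imaginary numbers $b/x$ and $a/y$. If $A+B=0$, then $\mathsf v_1=A\mathsf v_2$, which is impossible for nonzero reals $\mathsf v_1,\mathsf v_2$. So $S_e=\{0\}$.

*The slow problem, in $\mathbb C$.* Take $\chi=1$. Then $\mathsf v=(\phi,0)$ and $\gamma=1/\phi\asymp1$. For $\ell\ge1$ let $\zeta=\gamma(1+i\ell)$, so that $|\zeta|\asymp\ell$. Now $x=y=i\ell$ and $a,b$ are real. Thus $B=b/x$ and $A=a/y$ are imaginary, and $A+B=\phi/(i\ell)\ne0$.

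In the last two problems $\operatorname{Re}\zeta=\gamma$. For any real step $\gamma_k$ this gives

$$|m_k|^2=1+\frac{\beta\gamma_k(\beta\gamma_k-2\gamma)}{|\zeta|^2}\ \ge\ 1-\frac{\gamma^2}{|\zeta|^2}.\tag{25}$$

### 4.2 Sharpness of the complexity bounds

Our main example is the product of the resonant and slow problems. The resonant component keeps the steps short. Whenever it becomes small, the slow component lengthens the steps enough to stop its decay.

**Theorem 3.** *Let $t>0$, $t\ne1$, $\delta=0$ and $\nu_k\equiv\nu\in(0,\nu_*]$. For every $K\ge1$ there are skew linear operators $A,B$ on $\mathbb R^4$, with $G=I$, and a run satisfying (20) with $d_0>0$ and*

$$\min_{k<K}\|v^k\|\ge c\,d_0\min\Big\{1,\frac1{\nu\sqrt K}\Big\}.$$

*Proof.* By increasing $K$ we may assume $K\ge\nu^{-2}$. Use subscripts $R$ and $S$ for the resonant and slow components. For constants $\Lambda_1,\Lambda_2\ge1$ to be chosen, put

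$$\ell:=\Lambda_2\sqrt{\nu K}\ge1,\qquad\Theta:=\frac1{\Lambda_1\ell\sqrt\nu}=\frac1{\Lambda_1\Lambda_2\,\nu\sqrt K}\le1.$$

Start on the two invariant lines with $\|p_R^0\|=\Theta$ and $\|p_S^0\|=1$, so that $1\le d_0\le\sqrt2$. Each component evolves by (24), with the common step

$$\gamma_j=\frac{\gamma_R\|v_R^j\|^2+\gamma_S\|v_S^j\|^2}{\|v_R^j\|^2+\|v_S^j\|^2},\qquad\gamma_R\asymp\nu,\quad\gamma_S\asymp1.\tag{26}$$

We prove by induction that

$$\|\bar p_R^k\|\ge\Theta/8,\qquad\|\bar p_S^k\|\ge1/2\qquad(k<K).\tag{27}$$

Suppose this holds at all $j<k$. In the next estimates, $c$ and $C$ do not depend on $\Lambda_1,\Lambda_2$. By (17), $\|v_S^j\|\asymp1/\ell$, and also $\|v_R^j\|\asymp\|\bar p_R^j\|$. Since $(\ell\Theta)^{-2}=\Lambda_1^2\nu$, (26) gives

$$\gamma_j\le C\Lambda_1^2\nu,\qquad\text{and}\qquad\gamma_j\ge c\min\{1,\Lambda_1^2\nu\}\quad\text{if }\|\bar p_R^j\|\le\Theta.$$

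Fix $\Lambda_1$ large and $\nu_*$ small, so that this lower bound is at least $2\gamma_R/\beta$. By (25), the resonant multipliers have modulus at least $1-C\nu^2$, and at least $1$ whenever $\|\bar p_R^j\|\le\Theta$. Lemma 1(ii) gives the first inequality in (27).

By (25) again, the slow multipliers have modulus at least

$$1-\frac{C\Lambda_1^2\nu}{\ell^2}=1-\frac{C\Lambda_1^2}{\Lambda_2^2K}.$$

Fix $\Lambda_2$ so large that Lemma 1(i) applies with $\rho'\le1/(2K)$. This gives the second inequality in (27) and completes the induction.

Finally, $\|v^k\|\ge\|v_R^k\|\ge c\Theta$ for all $k<K$. □

**Theorem 4.** *Let $t\ne1$, $\delta=0$ and $\nu_k\equiv\nu\in(0,\nu_*]$. There are an instance of (2) in $\mathbb R$ and a run satisfying (20), with $d_0>0$, such that*

$$\|v^k\|\ge cd_0\quad(k\le1/\nu),\qquad\|\hat v^k\|\ge\frac{cd_0}{\nu k},\quad\hat\varepsilon_k\ge\frac{cd_0^2}{\nu k}\quad(k\ge C/\nu).$$

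*Hence the powers of $\nu$ in (19) and in both ergodic bounds of (18) are optimal.*

*Proof.* Run the damped problem from $\mathsf p$ and write $p^j=\pi_j\mathsf p$. The multiplier $m$ in (24) is constant and lies in $[1-C\nu,1-c\nu]$. By Lemma 1(i), all $\pi_j$ and $\bar\pi_j$ are positive. Induction then gives $\bar\pi_j\le\pi_j$ and $\pi_{j+1}\le m\pi_j$. Thus

$$(1-C\nu)^{j+1}\le\bar\pi_j\le(1-c\nu)^j.$$

Since $\|v^j\|=\bar\pi_jd_0/\zeta$, the first claim follows.

For $k\ge1/\nu$, both $\sum_{j<k}\bar\pi_j$ and $\sum_{j<k}\bar\pi_j^2$ are of order $1/\nu$. The ergodic weights are equal, so

$$\|\hat v^k\|=\frac{d_0}{\zeta k}\sum_{j<k}\bar\pi_j,\qquad\hat\varepsilon_k=ya\,\Big[\frac1k\sum_{j<k}\bar\pi_j^2-\Big(\frac1k\sum_{j<k}\bar\pi_j\Big)^2\Big].$$

As $ya\asymp1\asymp d_0$, the other two claims hold once $\nu k$ is large enough. □

### 4.3 Sharpness of the convergence conditions

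We first consider constant margins. Items (ii) and (iii) below show that no change of step length can replace hypothesis (H).

**Theorem 5.** *Let $\nu_k\equiv\nu$, with $(t,\nu)\ne(1,0)$.*

(i) *If $-t^2<\nu\le0$ and $\delta=0$, there is an instance of (2) in $\mathbb R$ with a run that stays at a point outside $S_e$.*

(ii) *If $-t^2<\nu\le0$ and $t>0$, there are a skew linear problem in $\mathbb R^2$ and a starting point such that, under (20), $d(p^k,S_e)\ge d_0>0$ for all $k$, whatever real numbers $\gamma_k$ are used in step 5.*

(iii) *If $0<\nu\le\nu_*$, $t>0$ and $t\ne1$, there are such a problem and starting point for which, under (20), $\|v^k\|\ge cd_0>0$ for all $k\le\nu^{-2}$, whatever real numbers $\gamma_k$ are used.*

*Proof.* For $-t^2<\nu\le0$, the numbers $\chi=t\pm\sqrt{-\nu}$ have the sign of $t$, and at least one differs from $1$. For this $\chi$ we have $\phi=0$ and $(\chi-2t)/(t^2+\nu)=-1/\chi$. Thus (21) and (22) coincide with the data for margin zero with $t$ replaced by $\chi$. The damped problem is therefore available with $\gamma=0$, and so is the resonant problem if $t>0$.

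In the damped problem all the steps vanish, which proves (i). In the resonant problem $|m_k|\ge1$ by (25), and Lemma 1(i) with $\rho=0$ proves (ii). For (iii), use the resonant problem with margin $\nu$. There (25) allows $\rho=C\nu^2$ in Lemma 1(i). □

Finally, we turn to the two series in Theorem 1.

**Theorem 6.** *Let $t\ne1$ and $\delta=0$. There is $\rho>0$, depending only on the fixed parameters, with the following properties.*

(i) *Suppose $\nu_k>0$, $\sum_k\nu_k\le\rho$ and $|\nu_{k+1}-\nu_k|\le\rho\nu_k$. Then some run on an instance of (2) in $\mathbb R$, with $S_e\neq\emptyset$, converges to a point outside $S_e$.*

(ii) *Suppose $t>0$, $\nu_k\ge0$ and $\sum_k\nu_k^2\le\rho^2$. Then some run on a skew linear problem in $\mathbb R^2$ satisfies $d(p^k,S_e)\ge d_0/2>0$ for all $k$.*

*Proof.* (i) Let $B,\mathsf p,\mathsf v,\zeta$ and $(y,a)$ belong to the damped problem with margin zero, and start at $\mathsf p$. We construct the run first and the operator $A$ afterwards.

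Put $u^k:=\bar w^k/\theta$ if $t<1$, and $u^k:=\bar z^k$ if $t>1$. Put $u'^k:=tu^k$ and impose (20). Then $b^k\in B(x^k)$ and

$$(y^k,a^k)=\Big(\bar z^k-tu^k,\ \bar w^k-\frac{\theta t}{t^2+\nu_k}u^k\Big)=:L_{\nu_k}\bar p^k.$$

The linear map $L_\nu$ is Lipschitz in $\nu$, and $L_0\mathsf p=(y,a)$. By (22), $v^k=u^k(\mathsf v+\mathcal O(\nu_k))$ and $\gamma_k\asymp\nu_k$, as long as $u^k\ne0$. By (9),

$$\bar p^{k+1}-\bar p^k=\eta^2\Delta_k-(1+\eta)\beta\gamma_kv^k=-\sum_{j\le k}g_{kj}v^j,$$

where $g_{kj}\ge0$ and $g_{kj}\le C\eta^{k-j}\nu_j$. The sums $g_k:=\sum_jg_{kj}$ satisfy $g_k\ge c\nu_k$ and $\sum_kg_k\le C\rho$.

Use $|u^k-1|\le1/2$ as an induction hypothesis. For small $\rho$ we obtain $\bar p^k=\mathsf p+\mathcal O(\rho)$, $u^k=1+\mathcal O(\rho)$ and $v^k=\mathsf p/\zeta+\mathcal O(\rho)$ for all $k$. Since $|\nu_{k+1}-\nu_k|\le C\rho g_k$, it follows that

$$(y^{k+1}-y^k,\ a^{k+1}-a^k)=-g_k\big((y,a)/\zeta+\mathcal O(\rho)\big).$$

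Because $ya>0$, the bounded sequences $\{y^k\}$ and $\{a^k\}$ are strictly monotone in the same direction. Their pairs therefore lie on the graph of a continuous increasing bijection $A:\mathbb R\to\mathbb R$, which is the derivative of a convex function. With this $A$ the run is admissible and $S_e\ne\emptyset$.

The iterates have summable increments and converge to $\mathsf p+\mathcal O(\rho)$. If $t<1$, the limit has $w=\theta+\mathcal O(\rho)$, whereas $w=0$ on $S_e$. If $t>1$, it has $z=1+\mathcal O(\rho)$, whereas $z=0$ on $S_e$.

(ii) Take the resonant problem with margin zero, so that $\zeta$ is imaginary. Start at $e:=\mathsf p/\|\mathsf p\|$. Conditions (20) have a unique solution, obtained by dividing by $\kappa+\lambda B$ and $\kappa+\mu_kA$. Hence $v^k=M_{\nu_k}\bar p^k$ for complex $2\times2$ matrices with $\|M_\nu-M_0\|\le C\nu$. Since $A,B$ are skew, $\phi_k=\langle v^k,\bar p^k\rangle$ in the real inner product.

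By (8), $M_0+M_0^*$ is positive semidefinite. Since $M_0e=e/\zeta$, its quadratic form vanishes at $e$, so $M_0^*e=-M_0e$. Let $\Pi$ be the orthogonal projection onto $(\mathbb Ce)^\perp$. It follows that $(I-\Pi)M_0=\zeta^{-1}(I-\Pi)$, which is skew. The iterates are bounded by (17), and Lemma 2(i) gives $v^k=u^k\mathsf v+\mathcal O(h_k)$ with $\mathsf v\in\mathbb Ce$. Therefore

$$\langle\Pi v^k,\bar p^k\rangle\ge\phi_k-C\nu_k,\qquad\|\Pi v^k\|^2\le C\phi_k.$$

The proof of (10) uses only the linear relations (9), so (10) remains valid after $\Pi$ is applied to all vectors. As $\Pi P_0=0$, there is a constant $C_1$ with

$$\|\Pi P_k\|^2\le\sum_{j<k}\big(-2\tau_j\phi_j+C\tau_j\nu_j+C_1\tau_j^2\phi_j\big).\tag{28}$$

We claim that $\tau_j\le1/C_1$ and $\|v^j\|\ge1/(2|\zeta|)$ for all $j$. Suppose this holds for $j<k$. Then $\phi_j\asymp\tau_j$ for these indices, and (28) gives

$$\|\Pi P_k\|^2+c\sum_{j<k}\tau_j^2\le C\rho\Big(\sum_{j<k}\tau_j^2\Big)^{1/2}.$$

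Hence $\|\Pi P_k\|^2+Q_k\le C\rho^2$. Lemma 3 gives $\|\Delta_k\|\le C\rho$, and (10) with $p=0$ gives $\big|\|P_k\|^2-1\big|\le CQ_k$. Thus $p^k$ and $\bar p^k$ are within $C\rho$ of a unit vector of $\mathbb Ce$. Consequently $\|v^k\|=1/|\zeta|+\mathcal O(\rho)$ and $\phi_k=\mathcal O(\rho)$. For small $\rho$ this completes the induction and shows that $\|p^k\|\ge1/2$. □

For $\nu_k=(k+k_0)^{-\vartheta}$ with $k_0$ large, item (i) applies when $\vartheta>1$ and item (ii) when $\vartheta>1/2$. Together with Theorem 1, this proves the last column of the table.

**Remark 3.**

(i) The improvement (19) fails if $\lambda_k$ and $\alpha_k$ may vary freely under (3), even for (2) in one variable. Let $\sigma=\eta=\delta=0$ and $A=0$, let $B$ be the normal cone of $\{0\}$, and start at $(1,1)$. Given a small $\nu>0$ and the iterate $(z,w)$, choose $t=1/2$ if $w\ge z$ and $t=3/2$ otherwise. Choose $\lambda=1/\theta$ so that $w=\theta tz/(t^2+\nu)$, and define $\alpha,\mu$ by (4).

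The subproblems then have $u=z$ and $u'=tz$, so (22) applies and $\gamma_k\asymp\nu$. The ratio $w/z$ decreases when $t=1/2$ and increases when $t=3/2$, each time by $\mathcal O(\nu)$. It therefore stays at $1+\mathcal O(\nu)$, and the stepsizes stay in a fixed compact subset of $(0,\infty)$. Since $\langle q^k,v^k\rangle=0$,

$$\|p^{k+1}\|^2=\|p^k\|^2-\beta(2-\beta)\gamma_k^2\|v^k\|^2\ge(1-C\nu^2)\|p^k\|^2.$$

Thus $\|v^k\|\asymp\|p^k\|\ge cd_0$ for all $k\le\nu^{-2}$.

(ii) Theorem 3 matches the pointwise bound in (18) at every $k\ge\nu^{-2}$, whereas Theorem 4 matches (19) at $k\asymp1/\nu$. We do not determine the worst pointwise residual under (H) for $k\gg1/\nu$. We also leave open whether Theorem 1(ii) holds, with weak convergence, in infinite dimension.
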